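# A Short Proof of Convergence for Finite Horizon Approximations of Infinite Horizon Nonlinear Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Gul Mohamed, Goyal and Chakravorty that the optimal cost of a discrete-time nonlinear control problem with a Riccati terminal cost converges to the infinite horizon optimal cost. We assume that the linearization at the origin is controllable and that every state can be steered arbitrarily close to the origin. The incremental cost may be any nonnegative function that is at most quadratic near the origin and is bounded away from zero for states outside each neighborhood of it, such as a positive definite quadratic. The proof shows that, at every sufficiently long horizon, finite or infinite, the optimal cost is close to the cost of reaching a small terminal set. The same inequality shows that the free final time problem, constrained to end in that set, approximates the infinite horizon cost uniformly in the initial state. Optimal controls, compactness, monotonicity in the horizon and Bellman's equation play no part in either convergence proof.

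**Keywords:** Nonlinear control, infinite horizon optimal control, terminal cost, free final time

## I. Introduction

An infinite horizon control problem is usually solved by truncating it and charging a terminal cost for the omitted tail. Gul Mohamed, Goyal and Chakravorty [1] take the terminal cost from the linear quadratic regulator (LQR) at the origin. Their main result, [1, Theorem 1], is derived for a quadratic cost under linear and nonlinear controllability assumptions. It states that the truncated optimal cost tends to the true one as the horizon grows. Their argument shows that the finite horizon optimizers eventually enter a terminal set, compares two hitting times in three cases, and then appeals to monotonicity in the horizon. The same argument is invoked for a free final time problem [1, Theorem 2]. The sequel [2, Theorem 1] treats that problem directly, assuming that the optimal cost is continuous at the origin.

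In Dynamic Programming (DP), the question is whether value iteration converges when started from the terminal cost. The closest general result is that of Bertsekas [3, Proposition 2(b)], who traps the iterates between two other value iteration sequences. The upper sequence is handled by Bellman's equation and policies that terminate exactly, and the lower one by a compactness theorem. Granzotto et al. [4] have recently obtained near-optimality bounds for value iteration under continuity, coercivity and global stabilizability conditions.

Model Predictive Control (MPC) supplies the ingredients that we use. A transfer over a variable horizon followed by a local linear feedback is the dual-mode scheme of Michalska and Mayne [5]. The local cost estimate for that feedback is standard; see Chen and Allgöwer [6]. That a trajectory of bounded cost cannot avoid the terminal set for long is used by Limon et al. [7], and again in [1, Lemma 1]. Exponential estimates in the horizon follow from longer arguments based on DP inequalities [8], [9].

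Our contribution is a shorter way to combine these ingredients. We never compare the finite and infinite horizon problems with each other. We compare both, in a single argument, with the least cost of reaching the terminal set. Under Assumptions 1–3 below, which cover the setting of [1], both convergence theorems follow at once. The second theorem needs the terminal constraint that is described in the text of [1] and imposed in [2]; it is false without that constraint. Section II states the problem, Section III contains the proofs, and Section IV gives two examples that delimit the statements.

## II. Preliminaries

Let the state space $\mathcal X\subseteq\mathbb R^n$ contain a neighborhood of the origin. Given dynamics $f:\mathcal X\times\mathbb R^p\to\mathcal X$ and an incremental cost $c:\mathcal X\times\mathbb R^p\to[0,\infty)$, the infinite horizon optimal cost is

$$
J^*(x)=\inf_{\{u_t\}}\sum_{t=0}^{\infty}c(x_t,u_t),\qquad x_{t+1}=f(x_t,u_t),\quad x_0=x. \tag{1}
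$$

All trajectories below obey these dynamics. We write infima throughout and do not assume that they are attained.

The only outside result that we need is the one that defines the terminal cost [10]. If $(A,B)$ is controllable and $Q,R$ are positive definite, then the stationary Riccati equation has a positive definite solution $P$, and the associated LQR gain $K$ satisfies

$$
P-(A+BK)'P(A+BK)=Q+K'RK. \tag{2}
$$

## III. Solution to the Infinite Horizon Optimal Control Problem

For a terminal cost $\bar J$, specified below, the finite horizon optimal cost is

$$
J_T(x)=\inf_{\{u_t\}}\Big[\sum_{t=0}^{T-1}c(x_t,u_t)+\bar J(x_T)\Big],\qquad x_0=x. \tag{3}
$$

We also allow $T=\infty$, with the terminal term omitted, so that $J_\infty=J^*$.

**Assumption 1.** Near $(0,0)$, $c(x,u)=O(|x|^2+|u|^2)$. For each $r>0$, the infimum of $c(x,u)$ over $|x|\ge r$ and $u\in\mathbb R^p$ is positive.

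**Assumption 2.** From every $x\in\mathcal X$, each neighborhood of the origin can be reached in finitely many steps.

**Assumption 3.** The map $f$ vanishes and is differentiable at $(0,0)$, and its linearization $(A,B)$ there is controllable.

Theorem 1 of [1] is derived for a positive definite quadratic cost $c(x,u)=x'Qx+u'Ru$, which satisfies Assumption 1. For general costs, the uniform lower bound is also used in the proof of [1, Lemma 1], and Example 2 shows that it cannot be dropped.

**Definition 1.** Fix positive definite $Q,R$, taken to be the weights of $c$ when $c(x,u)=x'Qx+u'Ru$. Let $P,K$ be as in (2). The terminal cost and the terminal sets are

$$
\bar J(x)=x'Px,\qquad \Omega_M=\{x\in\mathcal X:\bar J(x)\le M\},\quad M>0.
$$

A *transfer* from $x$ is a trajectory with $x_0=x$ and $x_s\in\Omega_M$ for some finite $s\ge0$. Its cost is $\sum_{t=0}^{s-1}c(x_t,u_t)$. We write $D_M(x)$ for the infimum of the costs of all transfers from $x$.

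Since $\Omega_M$ is a neighborhood of the origin, $D_M(x)$ is finite by Assumption 2. By Assumption 1, there is a $\delta_M>0$ such that $c(x,u)\ge\delta_M$ whenever $x\notin\Omega_M$.

### A. Heuristic Idea

Over a long horizon, staying outside $\Omega_M$ costs more than entering it, so the price $D_M(x)$ cannot be avoided. Once the state is inside, the linear feedback finishes at a cost of order $M$, however much time remains. Neither fact distinguishes a long finite horizon from an infinite one.

### B. Optimality of the Finite Horizon Optimal Control Problem

We first bound the cost of the linear feedback.

**Lemma 1.** *Under Assumptions 1 and 3, there are $M_0>0$ and $\gamma\ge2$ such that, if $x_0\in\Omega_{M_0}$ and $u_t=Kx_t$, then for every finite $T\ge0$,*

$$
\sum_{t=0}^{T-1}c(x_t,u_t)+\gamma\bar J(x_T)\le\gamma\bar J(x_0). \tag{4}
$$

*If $c(x,u)=x'Qx+u'Ru$, one may take $\gamma=2$.*

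*Proof.* Let $\ell(y)=y'(Q+K'RK)y$, which is positive definite. Since $f(y,Ky)=(A+BK)y+o(|y|)$, identity (2) gives

$$
\bar J(y)-\bar J(f(y,Ky))=\ell(y)+o(|y|^2)\ge\tfrac12\ell(y)
$$

for small $y$. By Assumption 1, there is a $\gamma\ge2$ with $c(y,Ky)\le\frac\gamma2\ell(y)$ for small $y$; in the quadratic case this is an equality with $\gamma=2$. Hence, for some $M_0>0$,

$$
0\le c(y,Ky)\le\gamma\big[\bar J(y)-\bar J(f(y,Ky))\big],\qquad y\in\Omega_{M_0}. \tag{5}
$$

Thus the trajectory stays in $\Omega_{M_0}$, and summing (5) along it gives (4). ∎

**Lemma 2.** *Let Assumptions 1–3 hold, and let $x\in\mathcal X$, $0<M\le M_0$ and $\varepsilon>0$. There is a finite $T_0$ such that*

$$
D_M(x)\le J_T(x)\le D_M(x)+\gamma M+\varepsilon\qquad\text{for all } T_0\le T\le\infty. \tag{6}
$$

*Proof.* Choose a transfer from $x$ of cost at most $D_M(x)+\varepsilon$. Let $s$ be its length, and put $T_0=\max\{s,\,D_M(x)/\delta_M\}$.

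For the upper bound, follow this transfer and then apply $u_t=Kx_t$. By (4), everything after time $s$, including any terminal cost, adds at most $\gamma\bar J(x_s)\le\gamma M$.

For the lower bound, take any trajectory from $x$ with horizon $T$. If it visits $\Omega_M$, it has paid at least $D_M(x)$ on arrival. If it does not, it pays at least $T\delta_M\ge D_M(x)$. ∎

**Theorem 1.** *Under Assumptions 1–3, $J^*(x)$ is finite and $\lim_{T\to\infty}J_T(x)=J^*(x)$ for every $x\in\mathcal X$.*

*Proof.* Take $\varepsilon=M$ in Lemma 2. For all large $T$, the numbers $J_T(x)$ and $J_\infty(x)=J^*(x)$ lie in the same interval of length $(\gamma+1)M$, and $M>0$ is arbitrarily small. ∎

### C. An Alternative Construction

The free final time problem of [1], with its terminal constraint written out as in [2], is

$$
J^M(x)=\inf_{0\le T<\infty,\ \{u_t\}}\Big[\sum_{t=0}^{T-1}c(x_t,u_t)+\max\big(\bar J(x_T),M\big)\Big],\qquad x_0=x,\quad x_T\in\Omega_M. \tag{7}
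$$

The maximum equals $M$ on $\Omega_M$, so $J^M=D_M+M$.

**Theorem 2.** *Under Assumptions 1–3, for all $0<M\le M_0$ and all $x\in\mathcal X$,*

$$
|J^M(x)-J^*(x)|\le(\gamma-1)M.
$$

*In particular, $J^M\to J^*$ uniformly on $\mathcal X$ as $M\to0$. If $c(x,u)=x'Qx+u'Ru$, the error is at most $M$.*

*Proof.* Put $T=\infty$ in (6) and let $\varepsilon\to0$. This gives $-M\le J^*(x)-J^M(x)\le(\gamma-1)M$, and $\gamma\ge2$. ∎

We also recover the stability statement of [1]. A transfer from $x\notin\Omega_M$ consists of one step followed by a transfer from the next state. Therefore

$$
J^M(x)=\inf_u\big[c(x,u)+J^M(f(x,u))\big],\qquad x\notin\Omega_M. \tag{8}
$$

**Corollary 1.** *Let Assumptions 1–3 hold and let $0<M\le M_0$. Consider a feedback that equals $Kx$ on $\Omega_M$ and attains the infimum in (8) to within $\delta_M/2$ elsewhere. Under this feedback the origin is globally asymptotically stable, that is, Lyapunov stable and attracting from every $x\in\mathcal X$.*

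*Proof.* Outside $\Omega_M$, the finite nonnegative function $J^M$ falls by at least $\delta_M/2$ at each step, so every trajectory enters $\Omega_M$. Inside, $\bar J$ does not increase by (5), which gives invariance and Lyapunov stability. By (4) the remaining costs are summable, so $x_t\to0$ by Assumption 1. ∎

### D. Discussion

*What has been removed:* Lemma 2 bounds the cost of every trajectory from below and exhibits one good trajectory. There are thus no optimizers whose existence must be shown, no hitting times to compare, and no need for monotonicity in $T$. The proof also avoids the compactness theorem and the exact termination of [3], and the DP inequalities of [8], [9]. Its only analytic step is the first-order expansion in Lemma 1, so $f$ and $c$ may be discontinuous away from the origin. In return, we obtain no exponential rate in $T$.

*Relation to the earlier proofs:* Appending a cheap tail to a trajectory that has come near the origin is the device of [3, Proposition 5]. The case $T=\infty$ of Lemma 2 is a quantitative form of the comparison in [2, Theorem 1]. The saving comes from running that comparison for all large horizons together, which leaves nothing further to prove for Theorem 1.

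*Other terminal costs:* Theorem 1 remains true if the terminal cost in (3) is replaced by any $\phi\ge0$ with $\phi(x)=O(|x|^2)$ near the origin. Keep the sets $\Omega_M$, and decrease $M_0$ and increase $\gamma$ until $\phi\le\gamma\bar J$ on $\Omega_{M_0}$. Then (4) and (5) still hold, and the proof of Lemma 2 is unchanged. This covers $\phi=0$. It also covers any positive semidefinite Riccati terminal cost obtained from a quadratic expansion of $c$ that is degenerate or has cross terms.

## IV. Examples

Both examples are scalar, with $\mathcal X=\mathbb R$ and $Q=R=1$. In both, any state can be sent to the origin in one step, and Assumptions 2 and 3 hold.

**Example 1 (monotonicity and the terminal constraint).** Let $f(x,u)=x^2+u$ and $c(x,u)=x^2+u^2$. Then $A=0$, $B=1$ and $\bar J(x)=x^2$. Minimizing over $u$ gives $J_1(x)=x^2+x^4/2$, so $J_1(1)=3/2$. Writing $y=x_1=1+u_0$, we find

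$$
J_2(1)=\min_y\big[1+(y-1)^2+J_1(y)\big]=\tfrac32+\min_y\Big[2\big(y-\tfrac12\big)^2+\tfrac12y^4\Big]>\tfrac32 .
$$

Since $c(x,u)\ge\bar J(x)$, we also have $J^*\ge J_2$. Hence

$$
J_1(1)<J_2(1)\le J^*(1).
$$

So $J_T$ need not be nonincreasing in $T$, contrary to [1, Corollary 2], on which the original proof of Theorem 1 relies.

Now delete the constraint $x_T\in\Omega_M$ from (7), as in the formula displayed in [1]. The choice $T=1$, $u_0=-1/2$ then costs $3/2<J^*(1)$ for every $M\le1/4$. Theorem 2 therefore fails without the constraint.

**Example 2 (positivity of the cost is not enough).** Let $f(x,u)=2x+u$ and $c(x,u)=u^2+x^2/(1+x^4)$, so that $P=2+\sqrt5$. This cost is smooth and positive away from $(0,0)$, and it violates only the uniform lower bound in Assumption 1. From $x_0=2$, the zero control gives

$$
J^*(2)\le\sum_{t\ge0}4^{-t-1}=\tfrac13 .
$$

On the other hand, for finite $T\ge1$, every trajectory from $x_0=2$ satisfies $2=2^{-T}x_T-\sum_{t<T}2^{-t-1}u_t$. By the Cauchy–Schwarz inequality,

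$$
4\le\big(4^{-T}+\tfrac13\big)\Big(x_T^2+\sum_{t<T}u_t^2\Big)\le\bar J(x_T)+\sum_{t<T}c(x_t,u_t).
$$

Thus $J_T(2)\ge4$ for every finite $T\ge1$, and $J_T(2)$ does not converge to $J^*(2)$.

## V. Conclusion

Under Assumptions 1–3, the optimal cost at every sufficiently long horizon, finite or infinite, differs by $O(M)$ from the cost of reaching $\Omega_M$. This one estimate proves the finite horizon convergence theorem of [1]. It also proves the free final time theorem for the problem with its terminal constraint, with an error bound that is uniform over the state space.
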